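# 3-connected binary linking systems are prime in polylinking networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A polylinking network combines several polylinking systems into one. We ask when this creates a structure that none of the constituents had. Let $M$ be a 3-connected binary matroid with at least four elements. We prove that given systems can be connected so as to produce the base polytope of $M$, up to translation, if and only if they contain scaled copies of it whose scaling factors add up to one. Capacities may be real, and the network may have any size, directed cycles and prescribed demands. For networks of linking systems with integral demands, one constituent has $M$ as a minor, and "binary" can be weakened to "rigid". As a consequence, for $k\ge3$ a linking system induced by a matrix over $\mathbb F_2$ can be assembled from systems with at most $k$ vertices if and only if its matroid has no 3-connected minor with more than $k$ elements. We also obtain that a union of graphic matroids is graphic whenever it is binary, as conjectured by Recski.

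**Keywords** Linking system · Polylinking network · Binary matroid · Matroid union · Base polytope

**Mathematics Subject Classification** 05B35 · 90C27

## 1 Introduction

In this work, we study the inverse of the construction behind the flow model of Goemans, Iwata and Zenklusen [11]. In that model, consecutive layers of vertices are joined by polylinking systems in the sense of Schrijver [17], and the behavior of the network between its first and last layer is the product of these systems. Classical networks are assembled from very small parts, namely arcs, branchings and mergings. A layer of the wireless ADT model [1] is instead described by one large matrix. Can it be simulated by a network of smaller parts, and how small can the parts be?

We answer this question for every matrix over $\mathbb F_2$. The answer follows from a primality theorem. Call the parts of a network *gates*. If a network produces a 3-connected binary matroid with at least four elements, then a scaled copy of that matroid is obtained from a single gate by fixing the flow at some of its vertices and aggregating the others. Moreover, the scaling factors of these copies add up to one (Theorem 4). So the only way for several gates to share the work is to carry parallel copies of the whole. It follows that the decomposition into direct sums and 2-sums [6] already gives the smallest possible gates, once gates with three vertices are admitted (Theorem 5).

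For networks of linking systems we prove more. If the resulting matroid is rigid, then the network can be reduced to a forest (Theorem 1). Hence every 3-connected rigid minor with at least four elements is a minor of a gate (Theorem 2). Binary matroids and finite projective geometries of dimension at least two are rigid by a theorem of Dress and Wenzel [7]. The proof for linking systems depends on integrality, and real capacities need a different argument.

The closest earlier results concern particular operations or particular minors. Binary gammoids are series-parallel [3, 15], and Sims [19] showed that induction through a digraph cannot create an $M(K_4)$-minor. Cunningham [5] determined which binary matroids are nontrivial unions. Recski [16] conjectured that a union of graphic matroids is either graphic or nonbinary. We know of earlier proofs only for special cases [4, 12], and the conjecture follows here from Theorem 2. Narayanan [14] studies decompositions of a matroid into two linked matroids with few connecting elements. For real capacities, Živný, Cohen and Jeavons [20] characterized the submodular functions of four variables that are obtained from functions of two variables by summation and minimization. Our starting point, to put costs on the network and examine the optimal value, is the induction of valuated matroids through networks [13].

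Sect. 2 collects known facts and defines networks. Linking systems are treated in Sect. 3 and polylinking systems in Sect. 4. In Sect. 5, we determine the smallest gate size and discuss the ADT model. Sect. 6 concludes with two questions.

## 2 Base polytopes, matroids and networks

For $y\in\mathbb R^U$ and $Y\subseteq U$, we write $y(Y)=\sum_{u\in Y}y(u)$. The incidence vector of $Y$ is $\chi_Y$. We abbreviate $Y\cup\{u\}$ and $Y\setminus\{u\}$ to $Y+u$ and $Y-u$.

### 2.1 Base polytopes and polylinking systems

A submodular function $\rho:2^U\to\mathbb R$ with $\rho(\emptyset)=0$ has the *base polytope*
$$\mathbf B(\rho)=\{y\in\mathbb R^U \mid y(Y)\le\rho(Y)\ \ \forall Y\subseteq U,\ \ y(U)=\rho(U)\}.$$
A set $Y$ is *tight* for $y$ if $y(Y)=\rho(Y)$. An *aggregation* replaces the coordinates in each class of a partition of $U$ by their sum. A *section* fixes the values of some coordinates and then omits them.

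**Proposition 1** (see [9]) *Let $y,y'\in\mathbf B(\rho)$.*

1. *The sets tight for $y$ are closed under union and intersection.*
2. *If $y$ maximizes $p\cdot y$ over $\mathbf B(\rho)$, then every set $\{u\mid p(u)\ge\theta\}$ is tight for $y$.*
3. *If $Y$ is tight for $y$ and $y'$, then the vector equal to $y$ on $Y$ and to $y'$ on $U\setminus Y$ lies in $\mathbf B(\rho)$.*
4. *Cartesian products, faces, aggregations and nonempty sections of base polytopes are base polytopes.*

We identify a polylinking system $(V_1,V_2,L)$ with the base polytope $\{(x_1,-x_2)\mid(x_1,x_2)\in L\}$, see [11, Proposition 4]. The product $L_1\star L_2$ consists of the pairs $(x_1,x_3)$ such that $(x_1,x_2)\in L_1$ and $(x_2,x_3)\in L_2$ for some $x_2$.

For a linking system $(V_1,V_2,\Lambda)$, the sets $P_1\cup(V_2\setminus P_2)$ with $(P_1,P_2)\in\Lambda$ are the bases of a matroid $M_\Lambda$. The polytope of $\Lambda$ is the base polytope of $M_\Lambda$ translated by $-\chi_{V_2}$. A matrix with rows $V_1$ and columns $V_2$ induces the linking system of its nonsingular submatrices. Over $\mathbb F_2$, the matroid of this system is binary.

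### 2.2 Binary and rigid matroids

Let $M$ be a matroid on $E$ with rank function $r$, and let $\mathbf B(M)=\mathbf B(r)$. Sets $X,X'$ form a *modular pair* if $r(X)+r(X')=r(X\cap X')+r(X\cup X')$. In that case some base meets both $X$ and $X'$ in spanning subsets. The number
$$\kappa(X)=r(X)+r(E\setminus X)-r(E)$$
is the length of the range of $x(X)$ over $x\in\mathbf B(M)$. The matroid is *3-connected* if it is connected and $\kappa(X)\ge2$ whenever $|X|\ge2$ and $|E\setminus X|\ge2$.

**Proposition 2** (see [9, 15])

1. *Every face of $\mathbf B(M)$ is the base polytope of a direct sum of connected minors of $M$. If $M$ is connected, then $\dim\mathbf B(M)=|E|-1$.*
2. *If $M$ is connected and $e\in E$, then $M\backslash e$ or $M/e$ is connected.*
3. *If $M$ is 3-connected and $|E|\ge4$, then $M$ and $M^*$ are simple, and $M\backslash e$ and $M/e$ are connected for all $e$.*
4. *A binary matroid has no $U_{2,4}$-minor, and its dual is binary.*

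A matroid is *rigid* if its base polytope has no nontrivial regular subdivision into matroid base polytopes.

**Proposition 3** ([7], see also [2, Example 3.1]) *Binary matroids and finite projective geometries of dimension at least two are rigid.*

### 2.3 Networks of gates

Our lower bounds do not use layers, so we allow arbitrary connections. Polylinking networks without layers were considered by Fujishige [10].

**Definition 1** A *network* consists of the following data.

- Finitely many base polytopes $K_g=\mathbf B(\rho_g)\subseteq\mathbb R^{U_g}$, called *gates*, on disjoint sets of *ports*.
- A partition of $U=\bigcup_gU_g$ into *junctions*. Some junctions $J_e$, $e\in E$, are *terminals*. Every other junction $J$ is *internal* and has a demand $d_J\in\mathbb R$.

A *flow* is a vector $y\in\prod_gK_g$ with $y(J)=d_J$ for all internal $J$. We assume that a flow exists. Its *boundary* $\partial y\in\mathbb R^E$ is given by $\partial y(e)=y(J_e)$. The network *realizes* the set of all boundaries. It is a *unit network* if all demands are integers and every gate is an integer translate of $\mathbf B(N_g)$ for a matroid $N_g$.

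Throughout, we put $\rho(Y)=\sum_g\rho_g(Y\cap U_g)$, so that $\prod_gK_g=\mathbf B(\rho)$. By Proposition 1(4), a network realizes a base polytope. In a unit network, the polytope of flows is integral by the polymatroid intersection theorem [18, Chap. 46], and hence so is the realized polytope.

*Example 1 (Polylinking networks)* Take the systems $L_1,\dots,L_s$ of a polylinking network as gates. Each vertex in an intermediate layer gives a junction with two ports and demand zero. The vertices of the first and last layer are the terminals. This network realizes $L_1\star\dots\star L_s$. It is a unit network if all $L_i$ are linking systems.

*Example 2 (Matroid union)* Let $M$ be the union of matroids $M_1,\dots,M_s$ on $E$. Use the gates $\mathbf B(M_i)$, together with *arcs* $\{(-t,t)\mid0\le t\le1\}$, which are translates of $\mathbf B(U_{1,2})$. For each $e$, put the $s$ ports that are copies of $e$ into an internal junction of demand zero. Lead one arc from it to the terminal $e$, and $s$ arcs to a common junction of demand $\sum_i r_{M_i}(E)-r_M(E)$. The boundaries of integral flows describe the sets of size $r_M(E)$ covered by one base from each $M_i$. So this unit network realizes $\mathbf B(M)$.

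**Definition 2** A base polytope $K\subseteq\mathbb R^U$ *contains* a matroid $M$ on $E$ *with weight* $\gamma>0$ if an aggregation of a section of $K$ is a translate of $\gamma\mathbf B(M)$. In particular, $|U|\ge|E|$.

Suppose that the polytope realized by a network contains $M$ with weight $\gamma$. Make the fixed terminals internal and merge the aggregated ones. After scaling by $1/\gamma$ and translating one port in each terminal, the network realizes exactly $\mathbf B(M)$. If a unit network realizes a translate of $\mathbf B(M')$ and $M$ is a minor of $M'$, this procedure only fixes terminals at integer values, and so it gives a unit network.

## 3 Networks of linking systems

### 3.1 Reduction to a forest

The *graph* of a network is the bipartite multigraph whose nodes are the gates and the junctions. Each port is an edge joining its gate to its junction.

**Theorem 1** *Let a unit network realize $\mathbf B(M)$, where $M$ is rigid. Then each gate $N_g$ can be replaced by connected minors of $N_g$ whose ground sets partition $U_g$, in such a way that the network still realizes $\mathbf B(M)$ and its graph is a forest.*

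*Proof* Let $F$ be a face of the polytope of flows, and let $y^\circ$ lie in its relative interior. Replace each gate by its smallest face containing the corresponding part of $y^\circ$, and split this face into connected minors by Proposition 2(1). We obtain a unit network $\mathcal N_F$ whose set of flows is $F$. Thus $\partial F$ is an integral base polytope inside $\mathbf B(M)$, that is, a matroid base polytope.

Give the ports distinct powers of two as costs $w(u)$, and let $\varphi(x)$ be the minimum cost of a flow with boundary $x$. This function is convex and piecewise linear on $\mathbf B(M)$. Its domains of linearity are the sets $\partial F$, where $F$ is the face minimizing $w\cdot y-p\cdot\partial y$ for some $p\in\mathbb R^E$. They form a regular subdivision into matroid base polytopes. Since $M$ is rigid, one such face has $\partial F=\mathbf B(M)$.

Suppose that the graph of $\mathcal N_F$ has a cycle. Let $\Delta$ be alternately $+1$ and $-1$ along the cycle and zero elsewhere. Then $\Delta$ sums to zero on every gate and every junction. Each gate of $\mathcal N_F$ is connected and has its part of $y^\circ$ in its relative interior. By Proposition 2(1), $y^\circ\pm\varepsilon\Delta\in F$ for small $\varepsilon>0$. These flows have the same boundary, so $w\cdot\Delta=0$. This contradicts the choice of $w$. □

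**Theorem 2** *Let a unit network realize a translate of $\mathbf B(M')$ for some matroid $M'$. Every 3-connected rigid minor $M$ of $M'$ with at least four elements is isomorphic to a minor of some $N_g$.*

*Proof* By Sect. 2.3 and Theorem 1, we may assume that the network realizes $\mathbf B(M)$ and that its graph is a forest. For $x\in\mathbb R^E$, the equations
$$y(U_g)=\rho_g(U_g),\qquad y(J)=d_J,\qquad y(J_e)=x(e)$$
prescribe the sum of $y$ at every node. On a tree, such a system is solvable exactly when the totals on the two color classes agree, and the solution is then unique. Hence the sum of $x$ over the terminals of a component is constant on $\mathbf B(M)$. As $M$ is connected, all terminals lie in one component $T$. We discard the other components.

For every $x$ with $x(E)=r(E)$ there is now a unique solution $y^x$, and $x\in\mathbf B(M)$ if and only if $y^x$ lies in all gates. For a port $u$, let $X_u$ be the set of terminals in the component of $T-u$ that contains the junction of $u$. Summing the equations of this component with opposite signs on the two color classes gives
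$$y^x(u)=x(X_u)+\text{const}.$$
The flow at $u$ varies by at most one, so $\kappa(X_u)\le1$. Therefore one side of $u$ has at most one terminal. Direct $u$ away from that side, and let $v$ be a node with no outgoing edge.

Each component of $T-v$ has at most one terminal. Consequently, a gate other than $v$ can only restrict a single coordinate $x(e)$ to an interval. This interval contains $[0,1]$, because all of $\mathbf B(M)$ is realized.

If $v$ is a junction, it follows that $M$ is uniform, with rank and corank at least two. The hyperplane $x(e)+x(e')=1$ then splits $\mathbf B(M)$ into two matroid base polytopes, contrary to rigidity.

So $v$ is a gate. For each $e$ it has one port with flow $x(e)+\text{const}$, and its other ports have constant integral flow. Fixing the latter gives a minor $N$ of $N_v$, whose ground set we identify with $E$. Since every $x(e)$ takes both values $0$ and $1$, the constraint of $v$ reads $x\in\mathbf B(N)$. It implies all the other constraints, and hence $N=M$. □

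### 3.2 Products and unions

Examples 1 and 2 give the following.

**Corollary 1** *Let $N$ be a 3-connected rigid matroid with at least four elements.*

1. *If $\Lambda=\Lambda_1\star\dots\star\Lambda_s$ for linking systems $\Lambda_i$ and $M_\Lambda$ has an $N$-minor, then so does some $M_{\Lambda_i}$.*
2. *If the union of matroids $M_1,\dots,M_s$ has an $N$-minor, then so does some $M_i$.*

**Corollary 2** *If a union of graphic matroids is binary, then it is graphic.*

*Proof* By Tutte's theorem [15], a binary matroid that is not graphic has one of $F_7$, $F_7^*$, $M^*(K_5)$ and $M^*(K_{3,3})$ as a minor. These matroids are 3-connected, binary and not graphic. Apply Proposition 3 and Corollary 1. □

## 4 Networks of polylinking systems

With real capacities, the optimal value function need not be affine on $\mathbf B(M)$, since its domains of linearity may have fractional vertices. Cycles are also unavoidable: two gates $\frac12\mathbf B(M)$ in parallel realize $\mathbf B(M)$. We therefore consider only the flows above the vertices of $\mathbf B(M)$, and we compare them by means of cuts.

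In Sects. 4.1–4.3, we fix an arbitrary network that realizes $\mathbf B(M)$ for a binary matroid $M$.

### 4.1 Tight cuts

A *cut for* $X\subseteq E$ is a union $C$ of junctions that contains $J_e$ exactly when $e\in X$. Every flow satisfies
$$y(C)=\partial y(X)+\text{const}.\tag{1}$$
The cut is *tight* if $y(C)=\rho(C)$ for some flow $y$. By (1), this equality then holds for every flow with $\partial y(X)=r(X)$.

**Lemma 1** *Every $X\subseteq E$ has a tight cut. If $C,C'$ are tight cuts for a modular pair $X,X'$, then $C\cap C'$ and $C\cup C'$ are tight cuts for $X\cap X'$ and $X\cup X'$.*

*Proof* Let $y$ be a flow maximizing $\partial y(X)$. By linear programming duality, $y$ maximizes $p\cdot y$ over $\mathbf B(\rho)$ for some vector
$$p=\sum_{e\in X}\chi_{J_e}+\sum_{J\text{ internal}}\pi_J\chi_J.$$
By Proposition 1(2), $\{u\mid p(u)\ge1\}$ is a tight cut for $X$. For the second claim, take a flow whose boundary is tight on both $X$ and $X'$, and use Proposition 1(1). □

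Notice that nested sets form a modular pair.

### 4.2 Minimum cost flows

Fix any costs $w\in\mathbb R^U$ and an order of the ports. For a base $B$, let $\sigma(B)$ be the lexicographically smallest among the minimum cost flows with boundary $\chi_B$.

**Lemma 2** *Let $C$ be a tight cut for $X$, and let $B,B'$ be bases with $|B\cap X|=|B'\cap X|=r(X)$. If $B\cap X=B'\cap X$, then $\sigma(B)$ and $\sigma(B')$ agree on $C$. If $B\setminus X=B'\setminus X$, then they agree on $U\setminus C$.*

*Proof* In the first case, let $\Delta$ equal $\sigma(B')-\sigma(B)$ on $C$ and zero elsewhere. Then $\Delta$ sums to zero on every junction. By Proposition 1(3), $\sigma(B)+\Delta$ and $\sigma(B')-\Delta$ are flows with boundaries $\chi_B$ and $\chi_{B'}$. Optimality forces $w\cdot\Delta=0$, and lexicographic minimality then forces $\Delta=0$. The second case is the same with $U\setminus C$ in place of $C$. □

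A *square* consists of four bases
$$S+a+b,\quad S+a'+b,\quad S+a+b',\quad S+a'+b',$$
where $a,a',b,b'$ are distinct elements outside $S$. Since $M$ has no $U_{2,4}$-minor, one of $S+a+a'$ and $S+b+b'$ is not a base. Call it $X$. All four bases meet $X$ in $r(X)=r(E)-1$ elements, so Lemma 2 applies and gives the following property.

**(S)** On a square, the value of $\sigma$ at any given port depends only on the choice between $a$ and $a'$, or only on the choice between $b$ and $b'$.

The next proof adapts the rigidity of binary matroids [7] to this situation.

**Theorem 3** *If a network realizes $\mathbf B(M)$ for a binary matroid $M$, then the minimum cost flow $\sigma(B)$ is an affine function of $\chi_B$ on the set of bases.*

*Proof* Fix a port $u$ and put $\omega(B)=\sigma(B)(u)$. By (S), every square satisfies
$$\omega(S+a+b)+\omega(S+a'+b')=\omega(S+a'+b)+\omega(S+a+b').\tag{2}$$
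The exchange graph of a base $B$ has an edge $ab$ whenever $a\in B$, $b\notin B$ and $B-a+b$ is a base. Put $\delta_B(a,b)=\omega(B-a+b)-\omega(B)$. We claim that on every chordless cycle $a_1b_1\cdots a_tb_t$, with $a_{t+1}=a_1$,
$$\sum_{i=1}^t\bigl(\delta_B(a_i,b_i)-\delta_B(a_{i+1},b_i)\bigr)=0.\tag{3}$$

For $t=2$ this is (2). For $t\ge3$, pass to $B'=B-a_1+b_1$. Among the other vertices of the cycle, this pivot adds the edge $a_2b_t$ and changes nothing else. So $a_2b_2\cdots a_tb_t$ is a chordless cycle for $B'$. By (2), $\delta_{B'}=\delta_B$ on its old edges, and
$$\delta_{B'}(a_2,b_t)=\delta_B(a_2,b_1)+\delta_B(a_1,b_t)-\delta_B(a_1,b_1).$$
The sum in (3) is thus the same for both cycles, and the claim follows by induction on $t$.

Fix a base $B_0$. Splitting cycles along chords shows that (3) holds for all cycles. Hence $\delta_{B_0}(a,b)=\ell(b)-\ell(a)$ for some $\ell\in\mathbb R^E$. After subtracting an affine function, $\omega$ vanishes on $B_0$ and its neighbors and still satisfies (2).

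Let $B$ be a base with $|B\setminus B_0|\ge2$. Two exchanges towards $B_0$ lead from $B=S+a+b$ to a base $S+a'+b'$. By the symmetric exchange property, these two bases are opposite in a square, possibly after swapping the names $a'$ and $b'$. The three other bases of this square are closer to $B_0$ than $B$ is. Induction and (2) give $\omega(B)=0$. □

### 4.3 The type of a port

From now on, assume in addition that $M$ is 3-connected and $|E|\ge4$.

**Lemma 3** *There are a partition of $U$ into sets $Z_0$ and $Z_e$ $(e\in E)$, and vectors $s,\alpha\in\mathbb R^U$ with $\alpha(u)\ne0$ for $u\notin Z_0$, such that every base $B$ satisfies*
$$\sigma(B)(u)=\begin{cases}s(u)&u\in Z_0,\\ s(u)+\alpha(u)\chi_B(e)&u\in Z_e.\end{cases}$$

*Proof* By Theorem 3, write $\sigma(B)(u)=\text{const}+\ell(B)$ with $\ell\in\mathbb R^E$. Partition $E$ according to the values of $\ell$, and let $X$ be a union of classes. We show that $\kappa(X)\le1$.

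Suppose otherwise, and take a base $B$ with $|B\cap X|$ minimum. Then $|B\cap X|\le r(X)-2$, so there are $a,b\in X\setminus B$ with $(B\cap X)+a+b$ independent. Extending this set from $B$ gives a base $B+a+b-a'-b'$ with $a',b'\notin X$. As above, it is opposite to $B$ in a square. But $\ell(a)\ne\ell(a')$ and $\ell(b)\ne\ell(b')$, which contradicts (S).

By 3-connectivity, no union of classes has between $2$ and $|E|-2$ elements. As $|E|\ge4$, one class has at least $|E|-1$ elements. All bases have the same size, so we may assume that $\ell$ vanishes on this class. □

We say that the ports in $Z_e$ have *type* $e$. Our next aim is to find tight cuts that respect the types.

**Lemma 4** *Let $C$ be a tight cut for $X$. If $X$ contains a circuit through $e$, then $Z_e\subseteq C$. If $e\notin\operatorname{cl}(X)$, then $Z_e\cap C=\emptyset$.*

*Proof* In the first case, $M|X$ has a base containing $e$ and a base avoiding $e$. Extend both by the same base of $M/X$. The two resulting values of $\sigma$ differ at every port of $Z_e$, and they agree outside $C$ by Lemma 2. In the second case, $e$ is neither a loop nor a coloop of $M/X$, and we argue in the same way with the roles of $M|X$ and $M/X$ exchanged. □

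Lemma 4 does not determine the position of $Z_e$ when $X$ is $\{e\}$ or $E-e$. For these sets we use a fact about binary matroids that is related to Duke's notion of the freedom of an element [8].

**Lemma 5** *Let $N$ be a binary matroid, and let $e$ be neither a loop nor a coloop, with $N\backslash e$ connected. Let $\mathcal F$ be a family of subsets of $E(N)$ that contains all circuits through $e$ and is closed under supersets and under intersections of modular pairs. Then $\operatorname{cl}(\{e\})\in\mathcal F$.*

*Proof* We use induction on $|E(N)|$. The claim is clear if $e$ has a parallel element. Otherwise $N\backslash e$ has rank at least two and has no loops or coloops, and $\operatorname{cl}(\{e\})=\{e\}$. A connected matroid of rank two has three pairwise nonparallel elements, which together with $e$ would form $U_{2,4}$. So the rank is at least three.

If $N\backslash e\backslash h$ is connected for some $h$, apply the induction hypothesis to $N\backslash h$ and the members of $\mathcal F$ avoiding $h$.

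Otherwise $(N\backslash e)/h$ is connected for all $h\ne e$, by Proposition 2(2). The induction hypothesis for $N/h$ and the family $\{X\subseteq E(N)-h\mid X+h\in\mathcal F\}$ gives $\operatorname{cl}(\{e,h\})\in\mathcal F$. Thus $\mathcal F$ contains all lines through $e$. Two distinct such lines form a modular pair with intersection $\{e\}$. □

**Lemma 6** *Every $X\subseteq E$ has a tight cut $C$ with $C\setminus Z_0=\bigcup_{e\in X}Z_e$.*

*Proof* Fix $e$, and let $\mathcal F$ consist of the sets that have a tight cut containing $Z_e$. By Lemmas 1 and 4 and Proposition 2(3), Lemma 5 applies to $M$ and $\mathcal F$. So $\{e\}$ has a tight cut $C_e\supseteq Z_e$.

Next, let $\mathcal F^*$ consist of the sets $Y$ such that $E\setminus Y$ has a tight cut disjoint from $Z_e$. It contains the cocircuits through $e$ by Lemma 4. The modular pairs of $M^*$ are the complements of the modular pairs of $M$, so Lemma 1 gives the required closure properties. By Lemma 5 for $M^*$, the set $E-e$ has a tight cut $D_e$ disjoint from $Z_e$. Since $M\backslash e$ is connected, Lemma 4 shows that $D_e\supseteq Z_h$ for all $h\ne e$.

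Now let $C'$ be any tight cut for $X$. By Lemma 1 for nested sets,
$$C=\Bigl(C'\cup\bigcup_{e\in X}C_e\Bigr)\cap\bigcap_{e\notin X}D_e$$
is a tight cut for $X$, and it has the required form. □

### 4.4 The primality theorem

**Theorem 4** *Let $M$ be a 3-connected binary matroid with at least four elements. Given gates $K_g$ can be connected into a network realizing a translate of $\mathbf B(M)$ if and only if there are numbers $\gamma_g\ge0$ with $\sum_g\gamma_g=1$ such that $K_g$ contains $M$ with weight $\gamma_g$ whenever $\gamma_g>0$.*

*Proof* Suppose that the weights exist. In each gate of positive weight, fix the ports prescribed by Definition 2, using internal junctions with one port. Fix all ports of the other gates at feasible values. Collect all ports that are aggregated to $e$ in one terminal $J_e$. The network realizes a translate of $\sum_g\gamma_g\mathbf B(M)=\mathbf B(M)$.

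Conversely, we may assume that the network realizes $\mathbf B(M)$. With the notation of Lemma 3, put $Z_e^g=Z_e\cap U_g$. Since $\sigma(B)(U_g)=\rho_g(U_g)$, the sum $\sum_{e\in B}\alpha(Z_e^g)$ is the same for all bases $B$. As $\dim\mathbf B(M)=|E|-1$, the number
$$\gamma_g=\alpha(Z_e^g)$$
does not depend on $e$. Define
$$K_g'=\Bigl\{\bigl(y(Z_e^g)-s(Z_e^g)\bigr)_{e\in E}\ \Big|\ y\in K_g,\ y=s\text{ on }Z_0\cap U_g\Bigr\}.$$
The flow $\sigma(B)$ shows that $\gamma_g\chi_B\in K_g'$. Hence $\gamma_g\mathbf B(M)\subseteq K_g'$, and all $x\in K_g'$ satisfy $x(E)=\gamma_gr(E)$.

Let $X\subseteq E$, let $C$ be a cut as in Lemma 6, and let $B$ be a base with $|B\cap X|=r(X)$. The equality $\sigma(B)(C)=\rho(C)$ holds gate by gate. So every $y\in K_g$ satisfies $y(C\cap U_g)\le\sigma(B)(C\cap U_g)$. If $y=s$ on $Z_0\cap U_g$, the terms from $Z_0$ cancel, and we obtain
$$x(X)\le\gamma_g\,r(X)\qquad\text{for all }x\in K_g'.\tag{4}$$
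Taking $X=\{e\}$ and $x=\gamma_g\chi_{B'}$ for a base $B'$ avoiding $e$ gives $\gamma_g\ge0$. If $\gamma_g>0$, then all sets $Z_e^g$ are nonempty, and (4) gives $K_g'=\gamma_g\mathbf B(M)$. Thus $K_g$ contains $M$ with weight $\gamma_g$.

Finally, let $C$ be the cut of Lemma 6 for $X=\{e\}$. By Lemma 3, $\sigma(B)(C)=\alpha(Z_e)\chi_B(e)+\text{const}$. By (1), $\sigma(B)(C)=\chi_B(e)+\text{const}$. Therefore $\sum_g\gamma_g=\alpha(Z_e)=1$. □

The reduction in Sect. 2.3 extends this to networks that realize arbitrary polytopes.

**Corollary 3** *Let $M$ be as in Theorem 4. If the polytope realized by a network contains $M$ with weight $\gamma$, then there are gates containing $M$ with weights of sum $\gamma$. In particular, if a product of polylinking systems contains $M$, then so does one of the factors.*

## 5 Small gates and the ADT model

### 5.1 The smallest gate size

A polylinking system is *$k$-local* if it is a direct sum of systems that each have at most $k$ vertices, counting both ground sets.

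**Theorem 5** *Let $\Lambda$ be the linking system induced by a matrix $A$ over $\mathbb F_2$, and let $k\ge3$. The following are equivalent.*

1. *$\Lambda$ is a product of $k$-local linking systems.*
2. *$\Lambda$ is realized by a network whose gates have at most $k$ ports.*
3. *$M_\Lambda$ has no 3-connected minor with more than $k$ elements.*

*The least such $k$ can be computed from $A$ in polynomial time.*

*Proof* Taking the direct summands as gates in Example 1 shows that (1) implies (2). By Corollary 3, (2) implies (3).

We derive (1) from (3) by induction on the size of $E=V_1\cup V_2$. There is nothing to prove if $|E|\le k$. Otherwise $M_\Lambda$ is not 3-connected. So $E$ has a partition into nonempty sets $X,Y$ with $\kappa(X)=0$, or with $\kappa(X)=1$ and $|X|,|Y|\ge2$. By [11, Proposition 6],
$$\kappa(X)=\operatorname{rank}A[X\cap V_1,Y\cap V_2]+\operatorname{rank}A[Y\cap V_1,X\cap V_2].$$
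After exchanging $X$ and $Y$ if necessary, we can therefore write
$$A=\begin{pmatrix}A_1&ab^{\mathsf T}\\0&A_2\end{pmatrix}=\begin{pmatrix}A_1&a&0\\0&0&I\end{pmatrix}\begin{pmatrix}I&0\\0&b^{\mathsf T}\\0&A_2\end{pmatrix}.\tag{5}$$
Here $a$ and $b$ are nonzero if $\kappa(X)=1$. If $\kappa(X)=0$, we omit the middle column and the middle row of the two factors.

Expand a minor $A[P,Q]$ by the Cauchy–Binet formula. In a nonzero term, the identity blocks determine the set of intermediate indices up to the middle index, and the size of $P$ decides whether that index is used. So at most one term is nonzero. Hence $\Lambda$ is the product of the linking systems induced by the two factors in (5).

The matrices $(A_1\ \ a)$ and $\binom{b^{\mathsf T}}{A_2}$ are proper submatrices of $A$, so their matroids are proper minors of $M_\Lambda$. By induction, their linking systems are products of $k$-local ones. Adding an identity block to every factor preserves this, which proves (1).

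A suitable partition $X,Y$ can be found in polynomial time, if one exists, by minimizing the submodular function $\kappa$ with one or two elements prescribed on each side. Split until all pieces are 3-connected or have at most three elements. This takes $O(|E|)$ splits. By the equivalence, the least $k$ is the maximum of three and the size of the largest piece. □

### 5.2 A ring of relays

In the ADT model over $\mathbb F_2$, the channel between two layers of relays is a linking system induced by a matrix [11, Sect. 4.2]. Theorem 5 therefore determines the size of the parts from which it can be built. This size is not controlled by the number of relays that interfere with one another.

*Example 3 (A ring)* Take $n\ge3$ senders and $n$ receivers with one signal each, and let sender $i$ reach receivers $i$ and $i+1$ modulo $n$. Over $\mathbb F_2$, the matroid of this channel is the cycle matroid of the wheel with $n$ spokes, which is 3-connected. By Theorem 5, every network realizing the channel has a gate with at least $2n$ ports.

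Now consider the linking system given by the matchings of the same bipartite graph. It is a layer of branchings followed by a layer of mergings, so it is a product of two 3-local systems. Every proper subgraph of a cycle is a forest and has at most one perfect matching. Hence the two linking systems differ only in the pair $(V_1,V_2)$. Removing this one linked pair raises the required gate size from three to $2n$.

The matroid of the second system is the whirl. It is 3-connected and representable over every field other than $\mathbb F_2$ [15]. Thus "binary" cannot be replaced in Theorem 4 or Theorem 5 by representability over any other field.

## 6 Conclusion

A network of polylinking systems cannot create a 3-connected binary matroid with at least four elements. It can only add up scaled copies that are already present in its gates. For linking systems the copy is a minor of one gate, and the statement extends to rigid matroids. These results determine the smallest gates from which a binary linking system can be built, and they settle Recski's conjecture on unions of graphic matroids.

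We leave two questions open. Does Theorem 4 hold for all 3-connected rigid matroids with at least four elements? And what is the smallest gate size for the aggregated ADT systems of [11, Sect. 6], for which Corollary 3 gives only a lower bound?
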